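# FEEDBACK BUYS PRECISION: A QUERY–FEEDBACK LAW FOR ARBITRARY STATE REWARDS

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal critics determine a world model, but better-chosen tasks need not determine it more precisely. We study recovery of an $n$-state transition kernel, with arbitrary finite action sets and horizon $H$, from $m$ optimal critics with entrywise error $\eta$. The learner may choose any state rewards in $[0,1]^n$. The $n$ singleton-avoidance critics are known to give maximum-row $\ell_1$ error $O(n\eta)$. For $\eta\le1/(48n)$, we show that $O(n\log n\log H)$ feedback rounds attain the minimax error $\Theta(\eta\sqrt{1+n/\log m})$ once $m$ exceeds a polynomial in $n$ and $\log H$. The logarithmic dependence on $H$ is nearly necessary. For every $0<\alpha\le1$, every randomized $r$-round learner has worst-case error $\Omega(\min\{1,\alpha n\eta\})$ if $\log H\ge n^9(r\log(mn/\eta))^{1+\alpha}$. For deterministic libraries fixed in advance, the obstruction appears at polynomial horizons. If $H\ge n^{16}$, no such library of size polynomial in $H$ improves on singleton avoidance by more than a constant factor.

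## 1 Introduction

An agent trained on many tasks holds information about its environment in its critics, and Bellman inversion extracts that information (Letcher et al., 2026). The precision of the extracted model depends on the conditioning of the optimal values, which in turn depends on the unknown environment. Anonymous (2026) found a library that is well conditioned in every environment: for each state, take the task of avoiding it. Critic error $\eta$ then causes transition error $O(n\eta)$. That paper also showed that feedback helps decide which one of these $n$ critics can be left unread.

Both results concern one library. We remove this restriction. If the learner may request the critic of any bounded state reward, how precise can its model be, and how much feedback does that precision take?

Without control, the answer involves no feedback. Values are linear in the reward, and one batch of dense rewards amplifies noise by $\sqrt{1+n/\log m}$ instead of $n$. Optimization changes the answer. An environment can offer actions that cancel, task by task, the signal that a dense reward was meant to produce. We build such an environment against every fixed library of polynomial size. At long horizons we build one against every randomized learner with few rounds. In these regimes, singleton avoidance is minimax optimal among all choices of state rewards.

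With enough rounds, and noise at most $1/(48n)$, the learner defeats the cancellation. It searches for a cost whose optimal value is close to a vector of its choice, and so recovers the rate of the linear problem. For fixed $n$ and $\eta$, and a budget polylogarithmic in $H$, improving on avoidance by a factor $F$ takes between $(\log H)^{1-O(1/F)}$ and $O_n(\log H)$ rounds. Feedback therefore matters far above the identifying budget.

## 2 Protocol and recovery risk

**Critics.** The state space $S$ has $n$ elements, and the action sets are known, finite and nonempty. The discount is $\gamma=1-1/H$. For a state cost $c$, the optimal value and critic satisfy
$$V_c(s)=c(s)+\gamma\min_a q_c(s,a),\qquad q_c(s,a)=P_{sa}V_c. \tag{1}$$
The map $c\mapsto V_c$ is monotone and positively homogeneous, and $V_{c+t\mathbf 1}=V_c+Ht\mathbf 1$. Rewards and costs are thus interchangeable.

**Batched acquisition.** An instance consists of action sets, a kernel $P$, and a table $Z(c)$ for every $c\in[0,1]^n$, with
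$$\|Z(c)-q_c\|_{\max}\le\eta .$$
In the normalization of Anonymous (2026), $\eta=H\delta$. The instance does not depend on the learner's private randomness. In each round, the learner names a batch of costs and then receives their tables.

**Recovery risk.** Define
$$\mathcal R(m,r)=\inf_{\text{learners}}\ \sup_{\text{instances}}\ \mathbb E\max_{s,a}\|\widehat P_{sa}-P_{sa}\|_1 ,$$
where the infimum is over randomized learners with at most $m$ queries and $r$ rounds. Let $\mathcal R_{\rm fix}(m)$ be the same risk when the $m$ costs are chosen deterministically in advance. Anonymous (2026, Eq. (299)) proves that the costs $e_1,\dots,e_n$ give
$$\mathcal R(m,r)\le\mathcal R_{\rm fix}(m)\le\min\{2,8n\eta\}\qquad(m\ge n). \tag{2}$$

Throughout, $n\ge8$, $H\ge2$, $m\ge2$ and $0<\eta\le1$. The letter $C$ and the symbols $O,\lesssim,\gtrsim,\asymp$ refer to absolute constants.

## 3 The query–feedback law

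The benchmark is a bound that no amount of feedback removes.

**Proposition 1 (Linear benchmark).** *For every $r$,*
$$\mathcal R(m,r)\gtrsim\min\{1,\eta\sqrt{1+n/\log m}\}.$$

**Theorem 1 (Query–feedback law).**

*(a) If $\eta\le1/(48n)$, $r\ge Cn\log n\log H$ and $m\ge(Cn^2\log n\log H)^2$, then*
$$\mathcal R(m,r)\asymp\eta\sqrt{1+n/\log m}.$$
*A deterministic learner that does not use $\eta$ attains this rate.*

*(b) Let $0<\alpha\le1$. If $\log H\ge n^9\big(r\log(mn/\eta)\big)^{1+\alpha}$, then*
$$\mathcal R(m,r)\gtrsim\min\{1,\alpha n\eta\}.$$

Taking $\alpha=1$ and $r=m$ gives $\sup_H\mathcal R(m,m)\asymp\min\{1,n\eta\}$ for every $m\ge n$. No query budget independent of the horizon improves on (2) uniformly in $H$, even with full adaptivity.

**Corollary 1 (Feedback depth).** *Fix $n$, $\eta\le1/(48n)$ and $C\le F\le n/C$, and let $m=\lceil(\log H)^3\rceil$. Let $d_F$ be the least $r$ with $\mathcal R(m,r)\le n\eta/F$. For all sufficiently large $H$,*
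$$(\log H)^{1-C/F}\le d_F\le Cn\log n\log H .$$

For the upper bound, $\log m\ge n$ eventually, so part (a) gives error $O(\eta)$. For the lower bound, apply part (b) with $\alpha=C/F$ and note that $1/(1+\alpha)>1-\alpha$.

**Theorem 2 (Fixed libraries).** *If $H\ge n^{16}$, then*
$$\mathcal R_{\rm fix}(m)\gtrsim\min\Big\{1,\frac{n\eta}{1+\log m/\log H}\Big\}.$$
*The hard kernels have $m$ actions at two states and one action at every other state.*

For $H\ge n^{16}$ and $\eta\le1/(48n)$, a fixed library therefore needs $H^{\Omega(\sqrt n)}$ critics to reach error $O(\sqrt n\,\eta)$. The adaptive learner needs $O(n^2\log n\log H)$ (Appendix A.2).

Table 1: **Noise amplification under each form of acquisition**, for $\eta\le1/(48n)$ and $m\ge n$.

| Acquisition | Conditions | Risk divided by $\eta$ |
|---|---|---|
| Fixed library | $H\ge n^{16}$, $m\le H^{O(1)}$ | $\Theta(n)$ |
| Randomized, few rounds | Theorem 1(b) with $\alpha=1$ | $\Theta(n)$ |
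| $O(n\log n\log H)$ rounds | Theorem 1(a) | $\Theta(\sqrt{1+n/\log m})$ |

## 4 Steering an optimal value

By (1), a query measures every transition row in the direction $V_c$. The learner chooses $c$, but the environment decides $V_c$. The cost $c^*=v-\gamma\min_aP_{\cdot a}v$ has value exactly $v$, but it depends on $P$. An error in $c^*$ can grow by a factor $H$ in the value, so substituting the estimate from (2) is not enough.

**Bisection rule.** Keep an interval for each cost coordinate and query the vector of midpoints. Among the states whose interval is still long, select the one whose observed value is farthest from its target. Halve that interval according to the sign of the discrepancy.

Noise can make this rule discard $c^*$. Its mistakes nevertheless add up over at most $n$ states, and the horizon does not amplify them.

**Lemma 1 (Steering).** *Let $\eta\le1/(48n)$ and $v\in[-1,1]^n$. With $n\lceil\log_2(16H)\rceil+1$ sequential queries, the rule finds a vector $\widehat V$ and a table $\widehat q$ such that*
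$$\|\widehat V-v\|_\infty\le\tfrac12,\qquad|P_{sa}\widehat V-\widehat q(s,a)|\le8\eta\quad\text{for all }s,a.$$

Steering next toward twice the residual, and repeating, expands $v$ as a geometric series of measured directions. Running this in parallel for a family of sign vectors gives Theorem 1(a). Appendix A contains the proofs.

## 5 A hidden readout cancels dense rewards

Group states into pairs, and give the two states of a pair the same transition rows. Their value difference is then their cost difference $x_i$. A row that moves a little mass within every pair is detected through $X=\sum_ix_i$. A singleton cost has $|X|\le1$, whereas a dense cost can make $X$ of order $n$.

Now let the process linger in each pair. The pair's common value becomes very large and carries information about the pair's costs. Two further states, the *readouts*, choose actions that decode this information and reproduce $X$ as their own value difference. Moving a little mass between the readouts cancels $X$, and leaves a signal comparable to that of a singleton.

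Against a fixed library, the readouts simply memorize the tasks. Appendix B proves Theorem 2 in this way, together with Proposition 1.

## 6 Hidden thresholds force feedback

Memorization fails when the costs are random or adaptive. Theorem 1(b) needs three further ideas.

First, each pair encodes its two costs in one number. Its actions test an ordered list of half-planes with rapidly decreasing weights. The magnitude of the optimal value identifies the first test that fires, and hence a small cell containing the costs.

Second, values are homogeneous in the cost, so the tests need a reference scale. Each pair receives one from the earlier pairs. A pair with a large decoding error improves the scale for all later pairs, and this can happen only $O(1/\alpha)$ times.

Third, decoding fails for costs extremely close to a test threshold. We hide each threshold in a string of random digits, of which a round exposes at most two. Each digit multiplies the required horizon by a further factor, which explains the relation between rounds and $\log H$. Appendix C gives the construction.

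## 7 Related work and scope

Letcher et al. (2026) prove identification by generic rewards in a fixed environment, with an error bound that depends on a pseudoinverse of the value matrix. Anonymous (2026) is the closest work. It proves (2), shows that this rate is sharp for the avoidance library, and bounds the rounds needed to omit one of its critics. We adapt its protocol and its probe-row comparison. Its noisy lower bounds do not cover other rewards. Value equivalence describes what values leave undetermined (Grimm et al., 2020). Richens et al. (2025) and Batra (2026) recover dynamics from behavior, and Batra also uses rewards that prescribe an optimal value.

Proposition 1 is the usual amplification of adversarial error in linear models (Du et al., 2020; Lattimore et al., 2020). Chen et al. (2024) find fixed points of max-norm contractions with few queries to the contraction. Our oracle instead returns a noisy fixed point, and the unknown is the cost. The comparison principle in Appendix A is standard for M-functions (Rheinboldt, 1970), and the geometric expansion is classical iterative refinement. The lower bounds borrow differences of convex functions (Hartman, 1959), decision lists (Rivest, 1987), and the idea of exposing boundedly many hidden pieces per round (Nemirovski, 1994).

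**Scope.** The results concern worst-case kernel recovery from state rewards, without an overlap assumption. The action sets in Theorems 1(b) and 2 grow with the parameters. Theorem 1(b) needs a horizon exponential in a power of $n$. We do not determine the randomized one-round risk at polynomial horizons, the adaptive rate for $\eta>1/(48n)$, or the dependence of the depth on $n$.

## 8 Conclusion

Singleton avoidance is optimal among polynomial-size fixed libraries once $H\ge n^{16}$, and among all few-round learners at long horizons. For $\eta\le1/(48n)$, order $\log H$ rounds at fixed $n$ restore the precision of direct linear measurements, and nearly that many are necessary.

## References

Anonymous. The last critic buys parallelism: A query–feedback law for critic libraries. Manuscript under review for ICLR 2027, 2026.

N. Batra. From optimal actions to world models: Identifiability of transition kernels in discounted MDPs. arXiv:2608.07301, 2026.

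A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36(4), 1989.

X. Chen, Y. Li, and M. Yannakakis. Computing a fixed point of contraction maps in polynomial queries. *STOC*, 2024.

S. Du, S. Kakade, R. Wang, and L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.

C. Grimm, A. Barreto, S. Singh, and D. Silver. The value equivalence principle for model-based reinforcement learning. *NeurIPS*, 2020.

P. Hartman. On functions representable as a difference of convex functions. *Pacific Journal of Mathematics*, 9(3), 1959.

D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 2, 1987.

T. Lattimore, C. Szepesvári, and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.

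A. Letcher, M. Fellows, A. D. Goldie, J. Richens, J. N. Foerster, and O. Richardson. Inverting the Bellman equation: From Q-values to world models. arXiv:2606.21173, 2026.

A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 10(4), 1994.

W. Rheinboldt. On M-functions and their application to nonlinear Gauss–Seidel iterations and to network flows. *Journal of Mathematical Analysis and Applications*, 32, 1970.

J. Richens, D. Abel, A. Bellot, and T. Everitt. General agents contain world models. arXiv:2506.01622, 2025.

R. Rivest. Learning decision lists. *Machine Learning*, 2, 1987.

## A Proof of the adaptive upper bound

### A.1 Proof of Lemma 1

A cost $c\in[-2,2]^n$ can be queried through $(c+2\cdot\mathbf 1)/4$. This gives a table $\widehat q$ within $\eta'=4\eta$ of $q_c$, and a vector $\widehat V=c+\gamma\min_a\widehat q$ within $\eta'$ of $V_c$. Hence $|P_{sa}\widehat V-\widehat q(s,a)|\le8\eta$ for every query.

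We use the following comparison. If $c'\le c$ on a set $D$, then
$$V_{c'}-V_c\le\max\Big\{0,\ \max_{S\setminus D}(V_{c'}-V_c)\Big\}. \tag{3}$$
Indeed, (1) bounds this difference on $D$ by $\gamma$ times its global maximum. A positive maximum is therefore attained outside $D$.

Start every interval at $[-2,2]$. Call a state *active* until its interval has been halved $\lceil\log_2(16H)\rceil$ times. At each step, query the midpoints $c$, put $\widehat e=\widehat V-v$, and select an active $s$ maximizing $|\widehat e(s)|$. If $\widehat e(s)\le0$, raise its lower endpoint to $c(s)$. Otherwise lower its upper endpoint to $c(s)$. Stop when no state is active, and let $c^-$ and $c^+$ be the final lower and upper corners.

Put $u=V_{c^-}-v$.

*Claim. If $\theta\ge0$ and $U=\{s:u(s)>\theta\}$ is nonempty, then some $s\in U$ has $u(s)\le\theta+2\eta'$.*

The cost $c^*=v-\gamma\min_aP_{\cdot a}v$ lies in $[-2,2]^n$ and has value $v$. If no lower endpoint in $U$ was ever raised, then $c^-\le c^*$ on $U$. Then (3) gives $u\le\theta$, a contradiction.

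So consider the last step that raised a lower endpoint in $U$. Let $s$ be its selected state and $c$ its query. Let $D$ consist of $U$ and the states already inactive at that step. No lower endpoint in $D$ moves afterward, so $c^-\le c$ on $D$. A state $t\notin D$ is active, so $\widehat e(t)\ge\widehat e(s)$, and it has $u(t)\le\theta$. Thus
$$V_{c^-}(t)-V_c(t)\le\theta-\widehat e(s)+\eta'.$$
The right side is nonnegative because $\widehat e(s)\le0$. By (3), the same bound holds at $s$. Adding $V_c(s)-v(s)\le\widehat e(s)+\eta'$ proves the claim.

Apply the claim with $\theta=0,2\eta',4\eta',\dots$. Each application removes a state from $U$, so $V_{c^-}\le v+2n\eta'$. The symmetric argument gives $V_{c^+}\ge v-2n\eta'$. The final intervals have length at most $1/(4H)$, so every $c$ in the final box satisfies $\|V_c-v\|_\infty\le2n\eta'+1/4$. One more query gives
$$\|\widehat V-v\|_\infty\le(2n+1)\eta'+\tfrac14\le\tfrac12 .\qquad\square$$

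### A.2 Proof of Theorem 1(a)

**Test vectors.** For each integer $1\le t\le n$, there is a set $\mathcal T\subseteq\{\pm1\}^n$ of size $O(12^tn)$ such that
$$\max_{v\in\mathcal T}\xi v\ge\sqrt{t/(8n)}\,\|\xi\|_1\qquad\text{for every row }\xi. \tag{4}$$
To see this, split the coordinates into $t$ blocks of size at most $2n/t$, and draw $v$ uniformly. The fourth moment of a Rademacher sum is at most three times its squared variance. By Paley–Zygmund and symmetry, each block contributes at least half the $\ell_2$ norm of $\xi$ on that block with probability at least $3/32$. So the half-space $\{v:\xi v\ge\sqrt{t/(8n)}\|\xi\|_1\}$ has measure at least $p=(3/32)^t$.

The ε-net theorem (Haussler & Welzl, 1987; Blumer et al., 1989) states that, for any probability measure on $\mathbb R^n$ and $p\le1/2$, some $O((n/p)\log(1/p))$ points of its support meet every half-space of measure at least $p$. This gives (4).

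**Acquisition.** Put $j_*=\lceil\log_2(6\sqrt n)\rceil$. For all $v\in\mathcal T$ in parallel, set $v^0=v$. Obtain $(\widehat V^j,\widehat q^j)$ from Lemma 1 with target $v^j$, and set $v^{j+1}=2(v^j-\widehat V^j)\in[-1,1]^n$. Then
$$v=\sum_{j<j_*}2^{-j}\widehat V^j+2^{-j_*}v^{j_*}.$$

**Fitting.** Choose a probability row $\widehat P_{sa}$ minimizing the largest residual $|\widehat P_{sa}\widehat V^j-\widehat q^j(s,a)|$ over all collected pairs. The true row has residual at most $8\eta$. Hence $\xi=\widehat P_{sa}-P_{sa}$ satisfies $|\xi\widehat V^j|\le16\eta$, and
$$|\xi v|\le32\eta+\|\xi\|_1/(6\sqrt n)\qquad(v\in\mathcal T).$$
By (4), $\|\xi\|_1\le64\eta\sqrt{8n/t}$.

The learner uses $O(n\log n\log H)$ rounds and $O(12^tn^2\log n\log H)$ queries. The choice $t=1$ gives error $O(\sqrt n\,\eta)$. The choice $t=\min\{n,\lfloor\log_{12}\sqrt m\rfloor\}$ gives the upper bound in Theorem 1(a). Proposition 1 gives the matching lower bound. □

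## B The probe comparison and fixed libraries

### B.1 Common layout

All lower bounds use an absorbing sink, a probe state $o$ that is never entered, two readouts $s_\pm$, and $k=\lfloor(n-4)/4\rfloor\ge n/11$ pairs $\{i_1,i_2\}$. At least $2k$ states remain spare. Any transition mass not assigned below goes to the sink.

We subtract the sink's cost from every cost, which shifts all critics by a known constant. The sink then has value zero and all costs lie in $[-1,1]$. Write
$$x_i=c(i_1)-c(i_2),\qquad g_i=\tfrac12\big(c(i_1)+c(i_2)\big),\qquad X=\sum_ix_i .$$
Both $|x_i|$ and $|g_i|$ are at most one.

**Lemma 2 (Probe).** *Draw a kernel on $S\setminus\{o\}$ with fixed action sets, probability rows $p_\pm$ on $S\setminus\{o\}$ with disjoint supports, and a reply function $Z_0$. Put $\bar p=(p_++p_-)/2$. Call $c$ silent if the following hold:*

- *$Z_0(c)$ is within $\eta$ of $q_c$ away from $o$;*
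- *its entry at $o$ is within $\eta/2$ of $\bar pV_c$;*
- *$|(p_+-p_-)V_c|\le\zeta$.*

*If a learner run against $Z_0$ asks only silent costs with probability at least $1/2$, then its worst-case risk is at least $\frac12\min\{1,\eta/\zeta\}$.*

*Proof.* Let $t=\min\{1,\eta/\zeta\}$. Give $o$ the single row $\bar p\pm\frac t2(p_+-p_-)$, with an independent fair sign. Answer silent costs by $Z_0$ and all other costs exactly. This is a legal instance for either sign. On the stated event, the learner's output is the same for both signs, while the two rows are $2t$ apart. The average error is thus at least $t/2$, and some fixed instance does at least as badly as the average. □

*Proof of Proposition 1.* Send every state except $o$ to the sink. Choose one state from each pair independently and uniformly. Let $p_+$ be uniform on the chosen states, and $p_-$ uniform on their partners. Let $Z_0$ be exact away from $o$ and equal to $\bar pV_c$ at $o$.

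The replies, and hence the queries, are independent of the choices. For each query, $(p_+-p_-)V_c=k^{-1}\sum_i\pm x_i$ with independent fair signs. By Hoeffding's inequality and a union bound, Lemma 2 applies with $\zeta=\min\{1,\sqrt{2\log(4m)/k}\}$. □

From now on, $p_+$ is uniform on $s_+$ and the states $i_1$, and $p_-$ is uniform on $s_-$ and the states $i_2$. The two states of a pair always have the same rows. Suppose the discounted continuation value at $s_-$ exceeds that at $s_+$ by $\widehat X$. Then
$$|(p_+-p_-)V_c|\le(|X-\widehat X|+1)/k . \tag{5}$$

### B.2 Proof of Theorem 2

Fix the library. Put $\varepsilon=H^{-1/4}\le n^{-4}$ and $t=7+\lfloor16\log m/\log H\rfloor$. We arrange that $|X-\widehat X|\le2t+2$ for every library cost. The theorem then follows from (5) and Lemma 2, with $Z_0$ exact away from $o$ and equal to $\bar pV_c$ at $o$. If $2t\ge k$, take $\widehat X=0$. Assume now that $2t<k$.

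Make pair $i$ closed, with the single row $(\frac12+\theta_i,\frac12-\theta_i)$. This row applied to $V_c$ equals $Ha_i(c)$, where $a_i(c)=g_i+\theta_ix_i\in[-1,1]$.

**Choosing the pairs.** Draw the $\theta_i$ independently and uniformly from $[-\frac12,\frac12]$. For a fixed vector $d$, call $i$ *bad* if $|x_i(d)|\ge1/k$ and $|a_i(d)|\le2\varepsilon$. This has probability at most $4\varepsilon k$. So at least $t$ indices are bad with probability at most $(4\varepsilon k^2)^t\le\varepsilon^{t/2}$.

Consider all $d=\lambda c-c'$, where $c,c'$ are library costs, $\lambda\in\varepsilon\mathbb Z$ and $|\lambda|\le\sqrt k/\varepsilon$. There are at most $m^2\varepsilon^{-3}$ of them, and $m^2\varepsilon^{t/2-3}<1$. Fix $\theta$ so that each has fewer than $t$ bad indices.

Let $T(c)$ be the sum of the $x_i(c)$ after deleting the $t$ largest and the $t$ smallest. Then $T(\lambda c)=\lambda T(c)$ for all real $\lambda$. We claim that, for library costs and $|\lambda|\le\sqrt k/\varepsilon$,
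$$\|\lambda a(c)-a(c')\|_2\le\varepsilon\quad\Longrightarrow\quad|\lambda T(c)-X(c')|\le2t+2. \tag{6}$$
Rounding $\lambda$ toward zero shows that $|\lambda x_i(c)-x_i(c')|\le2/k$ for all but $t$ indices. The $j$th smallest entry of $\lambda x(c)$ is therefore at most the $(j+t)$th smallest entry of $x(c')$ plus $2/k$. Summing over $t<j\le k-t$ gives $\lambda T(c)\le X(c')+2t+2$. The other direction is symmetric.

**Memorizing the library.** Let $\mathcal G$ consist of the library costs with $\|a(c)\|_2\ge\varepsilon$. If it is empty, take $\widehat X=0$ and use (6) with $\lambda=0$. Otherwise, for $c\in\mathcal G$, put
$$u_c=\frac{a(c)}{\|a(c)\|_2},\qquad b_c=\frac{T(c)}{\|a(c)\|_2},\qquad|b_c|\le b:=\frac k\varepsilon .$$
With $L=4k^2/\varepsilon^3$, define
$$\widehat X(a)=\max_{c\in\mathcal G}(L+b_c)\langle u_c,a\rangle-\max_{c\in\mathcal G}L\langle u_c,a\rangle .$$
Evaluate this at $a=a(c')$, and let $c_1,c_2$ attain the two maxima. Then
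$$b_{c_2}\langle u_{c_2},a\rangle\le\widehat X(a)\le b_{c_1}\langle u_{c_1},a\rangle .$$
Each bound has the form $\lambda T(c)$, where $\lambda a(c)$ is the orthogonal projection of $a$ onto $\mathbb Ru_c$ and $|\lambda|\le\sqrt k/\varepsilon$. By (6), it suffices to show that $a$ lies within $\varepsilon$ of both lines.

If $c'\notin\mathcal G$, this holds because $\|a\|_2<\varepsilon$. If $c'\in\mathcal G$, then $u_{c_2}$ is parallel to $a$, and the angle $\varphi$ between $u_{c_1}$ and $a$ has $\cos\varphi\ge(L-b)/(L+b)$. Thus $\|a\|_2^2\sin^2\varphi\le4kb/L=\varepsilon^2$.

**Realizing the readouts.** We have
$$\widehat X(a)=\min_{c\in\mathcal G}\langle2L\mathbf 1-Lu_c,a\rangle-\min_{c\in\mathcal G}\langle2L\mathbf 1-(L+b_c)u_c,a\rangle .$$
Each coefficient vector $w$ here is nonnegative, with sum at most $4kL\le H-1=\gamma H$. Represent $w$ by an action that follows the row of pair $i$ with probability $w_i/(\gamma H)$. Its discounted continuation value is $\langle w,a(c)\rangle$. Give the first family of actions to $s_-$ and the second to $s_+$, duplicating actions until each has $m$. □

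## C Proof of the finite-round lower bound

### C.1 Parameters

If $\alpha n$ is below an absolute constant, Theorem 1(b) follows from Proposition 1. We may therefore assume that $n$ is large and that $\ell:=\lceil6/\alpha\rceil\le n$. Put
$$\Lambda=r\log(mn/\eta),\qquad Q=\lceil\Lambda^{1/\ell}\rceil\ge2,\qquad M=2^{nQ},$$
$$B=mM,\qquad\rho=\eta/M,\qquad\mu=\rho(2B)^{-2r},\qquad\Omega=M/\mu .$$
Then $\log\Omega=O(nQ\Lambda)$ and $\log\log\Omega=O(nQ)$. Since $n$ is large, $M$ exceeds every fixed polynomial in $nQ$ that appears below. For $z=(x,g)$, write $\|z\|=\max\{|x|,|g|\}$ and $\langle z\rangle=1+\|z\|$.

### C.2 An ordered list of tests

A *$\nu$-grid* is a symmetric grid containing zero, defined as follows. The point $a'$ after $a\ge0$ satisfies $1+a'=(1+\nu)(1+a)$ if $1+a\le M$, and $1+a'=(1+a)^{1+1/(3Q)}$ otherwise. The last point is truncated to the end of the range. On a range of length $O(\Omega)$, the grid has $O(\nu^{-1}\log M+Q\log\log\Omega)$ intervals. It has the following property.

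> (G) An interval meeting $\{a:1+|a|\le Y\}$ has length at most $Y^{1+1/(3Q)}$. If $Y\le M$, its length is at most $\nu Y$.

Take the $(1/n)$-grid on $[-20\Omega,20\Omega]$. It has $N=O(n^2Q^2)$ intervals $I$. Let $\chi$ be the even convex function with $\chi(0)=0$ and slope $j/(8N)$ on the $j$th interval to the right of zero. Write $\chi(x)=a_Ix+b_I$ on $I$. Then $|a_I|\le1/8$ and $-3\Omega\le b_I\le0$, and on the whole range
$$\chi(x)-a_Ix-b_I\ge\operatorname{dist}(x,I)/(8N). \tag{7}$$

Now set $\nu=1/(nN)$, and take the $\nu$-grid on $[-\Omega,\Omega]$, with intervals $K=[h^-,h]$. Number the pairs $(K,I)$ as $j=1,\dots,J$, in nondecreasing order of $h$. Then $J=O(n^6Q^5)$. For a reference scale $R\ge0$, define tests $f_j$ and scales $D_j$ by
$$f_0=g-|x|/4+\Omega R,\qquad D_0=R+|x|,$$
$$f_j=g-a_Ix-(b_I+h)R,\qquad D_j=R+|x|/\Omega\qquad(j\ge1).$$
For every $j\ge0$,
$$f_j-\rho D_j\ge g-|x|/2-5\Omega R. \tag{8}$$
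For $j\ge1$, *cell $j$* is the set of $z$ for which, at $R=1$, we have $f_0,\dots,f_{j-1}\ge0$ and $f_j\le\nu$.

**Lemma 3 (Small cells).** *Every cell is compact and lies in $\{\|z\|\le20\Omega\}$. A cell containing $z$ has diameter $O(N^2\langle z\rangle^{1+1/Q})$. If $\langle z\rangle\le M/2$, its diameter is at most $50\langle z\rangle/n$.*

*Proof.* On a cell, $|x|/4-\Omega\le g\le|x|/8+\Omega+\nu$, which gives the first statement.

Put $G=g-\chi(x)$. On the cell of $(K,I)$, the earlier tests give $G\ge h^-$. For the lowest $K$, this follows from $f_0\ge0$. Combining $f_j\le\nu$ with (7) gives
$$h^-\le G\le h+\nu,\qquad\operatorname{dist}(x,I)\le8N(|K|+\nu).$$
So the diameter is at most $|I|+16N(|K|+\nu)$, and $K$ meets $\{1+|a|\le2\langle z\rangle\}$.

By (G), $|K|+\nu\le5\langle z\rangle^{1+1/(3Q)}$. Hence $I$ meets $\{1+|a|\le41N\langle z\rangle^{1+1/(3Q)}\}$, and (G) gives $|I|\le(41N)^2\langle z\rangle^{1+1/Q}$.

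If $\langle z\rangle\le M/2$, then $|K|+\nu\le3\nu\langle z\rangle$. In that case $I$ meets $\{1+|a|\le2\langle z\rangle\}$, so $|I|\le2\langle z\rangle/n$. □

Let $z^j=(x^j,g^j)$ be a point of minimum norm in cell $j$, or zero if the cell is empty.

### C.3 Hidden thresholds

Give each test independent digits $d_1,\dots,d_{2r}$, uniform on $\{1,\dots,B-1\}$. Dropping the index $j$, define
$$t_l=\rho\sum_{p\le l}d_pB^{-p},\qquad\phi=\min_{1\le l\le2r}2^{-l}(f-t_lD).$$
At a level $l<2r$, the test *fires* if $f\le t_lD$, and it *passes* if $f>(t_l+\rho B^{-l})D$. In either case it is *resolved*.

**Lemma 4 (Two digits suffice).**

1. *If the test fires, then $f-\rho D\le\phi\le-\mu D$, and $\phi$ is determined by $f$, $D$ and $d_1,\dots,d_{l+1}$.*
2. *If it passes, then $f>0$, $\phi\ge\mu D$ and $\phi\ge2^{-2r}(f-\rho D)$.*
3. *For fixed $f$, $D$ and $d_1,\dots,d_{l-1}$, at most one value of $d_l$ leaves it unresolved.*

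*Proof.* For $l'\ge l$ we have $0\le t_{l'}-t_l\le\rho(B^{-l}-B^{-2r})$, and every $t_l$ lies in $[0,\rho]$.

If the test fires, put $e=t_{l+1}D-f\ge\rho B^{-l-1}D$. For $l'>l+1$ we have $t_{l'}D-f\le2e$, while the weight $2^{-l'}$ is at most half of $2^{-l-1}$. So the minimum is attained among the first $l+1$ terms, and it is at most $-2^{-l-1}e\le-\mu D$. Every term is at least $f-\rho D$, since that number is nonpositive.

If the test passes, every $f-t_{l'}D$ exceeds $\rho B^{-2r}D$ and is at least $f-\rho D$. This gives the second statement.

Finally, a test with $D=0$ is always resolved. For $D>0$, the intervals $(t_l,t_l+\rho B^{-l}]$ belonging to different values of $d_l$ are disjoint. □

### C.4 Encoding and decoding the pairs

Put $W_j=\Omega^{3(J+1-j)}$, and define the code
$$y=\min\Big\{g,\ \min_{0\le j\le J}W_j\phi_j\Big\}. \tag{9}$$

**Lemma 5 (The code identifies a cell).** *Suppose all tests are resolved at level $l$. Then $y$ is determined by $z$, $R$ and the digits in positions at most $l+1$. Moreover, one of the following holds.*

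1. *Test $0$ fires. Then $\Omega R\le2\|z\|$ and $\mu W_0(R+|x|)\le-y\le12W_0\|z\|$.*
2. *The first test to fire is $j\ge1$. Then $R>0$, the point $z/R$ lies in cell $j$, and $-y/R\in[\mu W_j,35\Omega W_j]$.*
3. *All tests pass. Then $y=g$, $\Omega R<g$ and $|x|<8g$.*

*Proof.* In the first case, $f_0\le\rho D_0$ gives $\Omega R\le2\|z\|$. Lemma 4 and (8) then give $\phi_0\le-\mu D_0$, and $\phi_j\ge-12\|z\|$ for all $j$.

In the second case, $|x|/4-\Omega R<g\le|x|/8+\Omega R+\rho D_j$. This forces $R>0$ and $\|z\|\le20\Omega R$. Hence $f_j\le21\rho R\le\nu R$, so $z/R$ lies in cell $j$. The earlier $\phi$'s are nonnegative, and $\phi_j\le-\mu R$. By (8), $g$ and all the $\phi$'s are at least $-35\Omega R$. This gives the stated range of $y$.

In the third case, the two tests with $h=\Omega$ and $I$ adjacent to zero give $g>\Omega R$. Then $f_0>0$ gives $|x|<8g$. If $g\le10(|x|+\Omega R)$, then $\phi_j\ge\mu D_j\ge\mu g/(10\Omega)$. Otherwise (8) gives $\phi_j\ge2^{-2r}g/2$. In both situations $W_j\phi_j\ge g$, so $y=g$.

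In all three cases, $y$ is the minimum of $g$ and the terms of the tests that fire. Lemma 4 then gives the claim about digits. □

The bands $[\mu W_j,35\Omega W_j]$, for $j\ge1$, are at distance at least one from each other and from both endpoints of $(0,\mu W_0)$. Let $\psi_1$ and $\psi_2$ equal $x^j$ and $\|z^j\|$, respectively, on band $j$. Let them vanish outside $(0,\mu W_0)$, and interpolate linearly in the gaps. Define
$$\widehat x=R\,\psi_1(-y/R),\qquad R'=\max\Big\{R,\ y,\ \frac{-y}{12W_0},\ R\,\psi_2(-y/R)\Big\}, \tag{10}$$
where the terms containing $\psi_1,\psi_2$ are zero at $R=0$.

Process the pairs in order, starting from $R_1=0$. Pair $i$ has its own independent digits. It maps $z_i=(x_i,g_i)$ and $R_i$ to $y_i$, $\widehat x_i$ and $R_{i+1}$ by (9) and (10). Put $\widehat X=\sum_i\widehat x_i$.

**Lemma 6 (Few pairs leak).** *If all tests of all pairs are resolved at level $l$, then every $R_i\le1$ and $|X-\widehat X|=O(\ell)$.*

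*Proof.* The sequence $R_i$ is nondecreasing.

In cases 1 and 3 of Lemma 5, we have $\widehat x_i=0$, $R_i\le2/\Omega$, and
$$\mu|x_i|/12\le R_{i+1}\le\max\{R_i,1\}.$$
If $|x_i|\ge1/n$, then $R_{i+1}>2/\Omega$, and neither case occurs again. These pairs therefore contribute total error at most $2$.

In case 2, we have $\widehat x_i=R_ix^j$ and $R_{i+1}=R_i\max\{1,\|z^j\|\}$. Minimality of $z^j$ gives $R_i\|z^j\|\le\|z_i\|\le1$. This completes the induction showing $R_i\le1$, and it gives $|x_i-\widehat x_i|\le2\|z_i\|$. If $\|z_i\|<1/n$, the error is at most $2/n$. If $R_i\ge4/M$, Lemma 3 bounds it by $100/n$.

Call the remaining case-2 pairs *costly*. Each has error at most $2$, so it remains to count them. For a costly pair, Lemma 3 applied at $z^j$ gives
$$\frac1{nR_i}\le\|z_i/R_i\|\le CN^2(R_{i+1}/R_i)^{1+1/Q}.$$
With $L_i=\log(1/R_i)\ge0$, this yields
$$L_{i+1}\le L_i/Q+O(\log(nQ)).$$
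At the first costly pair, $L_i\le\log(20n\Omega)=O(nQ^{\ell+1})$. At every costly pair, $L_i>\log(M/4)\ge nQ/2$. Since $L_i$ never increases and $Q\ge2$, there are at most $\ell+O(1)$ costly pairs. □

### C.5 Realization by a transition kernel

Call a function *$\beta$-simple* if it is a minimum of finitely many linear forms, each with nonnegative coefficients summing to at most $\beta$. Let $\mathcal D(\beta)$ be the class of differences of two such functions. Multiplication by $\lambda$ maps $\mathcal D(\beta)$ into $\mathcal D(|\lambda|\beta)$. Sums and maxima add the parameters, because
$$\max\{F_1-F_2,\ F_3-F_4\}=F_1+F_3-\min\{F_2+F_3,\ F_4+F_1\}.$$

Put $\Gamma=W_0^2$. For $R\ge0$, each term $R\psi(-y/R)$ in (10) is a sum of $2J+2$ terms $\lambda\max\{0,-y-sR\}$, with $|\lambda|\le80\Omega$ and $0\le s\le W_0$. Consequently,
$$y,R\in\mathcal D(\beta)\quad\Longrightarrow\quad\widehat x,R'\in\mathcal D(\Gamma\beta). \tag{11}$$
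Writing $-|x|=\min\{x,-x\}$ turns (9) into
$$y=\min_a\ \omega_a(g+\sigma_ax+\tau_aR),\qquad1\le\omega_a\le W_0,\quad|\sigma_a|\le\tfrac13,\quad|\tau_a|\le5\Omega .$$
Neither the index set nor $\omega_a$ depends on the digits. Replacing every $t_l$ by zero changes each $\sigma_a$ and $\tau_a$ by at most $\rho$.

Put $\Theta=2\Gamma/\rho$ and $\theta_i=\Theta^{2(k+1-i)}$. Then
$$\log(2\theta_1W_0)=O(kJ\log\Omega)=O(n^8Q^6\Lambda)=O(n^8\Lambda^{1+\alpha}).$$
The hypothesis of the theorem therefore gives $H\ge2\theta_1W_0$.

Assign two spare states to each pair as *registers*, and write $U_i^\pm$ for their values. Suppose first that all registers have cost zero. We construct the rows in order, so that $U_i^+-U_i^-=\theta_iR_i$. The registers of the first pair go to the sink.

**Pair rows.** Define
$$u_i=\frac{\theta_iy_i+\Gamma(U_i^++U_i^-)}{\Theta}=\min_a\big\{w_1c(i_1)+w_2c(i_2)+\lambda_+U_i^++\lambda_-U_i^-\big\}, \tag{12}$$
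where the coefficients for index $a$ are
$$w=\frac{\theta_i\omega_a}\Theta,\qquad w_1=w(\tfrac12+\sigma_a),\qquad w_2=w(\tfrac12-\sigma_a),\qquad\lambda_\pm=\frac{\Gamma\pm\omega_a\tau_a}\Theta .$$
Here $w_1,w_2\ge\frac12$, $\lambda_\pm\ge0$ and $\lambda_++\lambda_-=\rho$.

At both states of the pair, action $a$ moves to $i_e$ with probability $(w_e-\frac12)/(\gamma w)$, for $e=1,2$. It moves to the two registers with probabilities $\lambda_\pm/(\gamma w)$. These probabilities sum to at most one because $H\ge2w$.

For the candidate value $V(i_e)=c(i_e)+u_i-g_i$, direct substitution gives
$$\gamma P_{i_e,a}V=u_i-g_i+\frac{w_1c(i_1)+w_2c(i_2)+\lambda_+U_i^++\lambda_-U_i^--u_i}{w}. \tag{13}$$
By (12), the minimum over $a$ is $u_i-g_i$. So the candidate solves (1), and $u_i$ is the mean value of the pair. Equation (13) simplifies to
$$\gamma q_c(i_e,a)=u_i+\sigma_ax_i+\tau_aR_i-y_i/\omega_a . \tag{14}$$

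**Register and readout rows.** Both $R_i$ and $y_i$ are linear functions of $(u_i,U_i^+,U_i^-)$, and they lie in $\mathcal D(\Theta/\theta_i)$. By (11), $\theta_{i+1}R_{i+1}\in\mathcal D(\rho)$. Summing over the pairs also gives $\widehat X\in\mathcal D(\rho)$.

Any $\rho$-simple function of these variables can be made the discounted continuation value of a state. Use one action per linear form, with transition probabilities equal to its coefficients divided by $\gamma$, and split the mass for $u_i$ equally over pair $i$. Realize the two parts of $\theta_{i+1}R_{i+1}$ at the next two registers, and the two parts of $\widehat X$ at $s_-$ and $s_+$. These rows do not depend on the digits.

**Register costs.** For a general cost $c$, let $c^\circ$ be $c$ with the register costs set to zero. The minimum formula in (12) and the identity (13) remain valid with the actual register values. Compare $c$ with $c^\circ$, by induction on $i$. Each register value changes by at most $2$. Each $u_i$, and each discounted continuation value of an action at a register or readout, changes by at most $2\rho$. By (13),
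$$\gamma\|q_c-q_{c^\circ}\|_{\max}\le2\rho\ \text{ away from }o,\qquad|V_c-V_{c^\circ}|\le2\rho\ \text{ on pairs and readouts}. \tag{15}$$

### C.6 Completion of Theorem 1(b)

Define $Z_0(c)$ from $c^\circ$ as follows.

- At pair states, use (14), but replace every $t_l$ by zero inside $\sigma_a$ and $\tau_a$. Keep the true $u_i$, $R_i$ and $y_i$.
- At $o$, report $\bar pV_{c^\circ}$.
- Elsewhere, report $q_{c^\circ}$.

Then $Z_0(c)$ depends on the digits only through $y_1,\dots,y_k$.

Suppose all tests for $c$ are resolved at some level. Since $|x_i|,R_i\le1$, equations (14) and (15) bound the reply error away from $o$ by $4\rho/\gamma\le\eta$. The entry at $o$ is within $2\rho\le\eta/2$ of $\bar pV_c$. By (5), (15) and Lemma 6, $c$ is silent with $\zeta=O(\ell/n)$.

Run any learner against $Z_0$. Let $\mathcal F_p$ be generated by its private randomness and all digits in positions at most $2p$. Let $E_p$ be the event that, for each $p'\le p$, every test of every round-$p'$ query is resolved at level $2p'-1$. Apply Lemma 5 to the pairs in order, and then induct on rounds. This shows that $E_p\in\mathcal F_p$, and that on $E_p$ the transcript through round $p$ is determined by $\mathcal F_p$.

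On $E_{p-1}$, the round-$p$ queries are therefore determined by $\mathcal F_{p-1}$. Fix one of them and a test of pair $i$. Condition also on all digits of the earlier pairs. This fixes $R_i$, and hence $f$ and $D$, while digit $2p-1$ of the test remains uniform. By Lemma 4, the test is unresolved with probability at most $1/(B-1)$. Summing over queries, pairs and tests gives
$$\Pr(E_r^c)\le\frac{mk(J+1)}{B-1}\le\frac12 .$$
On $E_r$, every query is silent. Lemma 2 now gives
$$\mathcal R(m,r)\gtrsim\min\{1,n\eta/\ell\}\gtrsim\min\{1,\alpha n\eta\}.\qquad\square$$
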